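\documentclass{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}

\title{A short convergence proof for reinforcement learning\\ with spectral representations in network MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Zhang, Dai and Li analyzed an actor-critic method for network Markov Decision Processes (MDPs) that uses local spectral features. Their main theorem says that it reaches an approximate stationary point. We give a short proof, in which both the critic and the actor are compared with one explicit weight vector. It needs no population least-squares solution, no perturbation of matrix inverses and no matrix concentration. The constants are explicit, and the logarithms of the network size and of the dimensions disappear. We read the theorem with the sampling law, normalization and hidden factors used in its original proof. Two examples show that the printed statement is false under more literal readings.
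\end{abstract}

\section{Introduction}\label{sec:intro}

Power grids, buildings and communication networks consist of many units, each interacting with a few neighbors. Network MDPs model the cooperative control of such systems. Although the joint state space is exponentially large, the value function of an agent depends only weakly on distant agents. This \emph{exponential decay property} leads to scalable reinforcement learning when the local spaces are finite \cite{qu,lin}.

For continuous spaces, Ren, Zhang, Dai and Li \cite{ren} combined exponential decay with the linear representation of value functions that comes from factorizing a transition kernel \cite{jin}. Their algorithm alternates least-squares temporal difference learning (LSTD) with local policy gradient steps, and their Theorem~1 bounds the average squared gradient along the run. The proof passes from the true $Q$-function to a truncation, then to a linear approximation, then to the population LSTD solution, and finally to the empirical one. The last step uses the matrix Bernstein inequality and a perturbation bound for inverses.

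The closest later analysis that we know is by Wang, Dai, Yu and Ren \cite{wang}. It also goes through the population solution, using a projected Bellman argument. Its guarantee is different: it holds in expectation, for Gaussian dynamics, with a conditioning assumption on the population matrix and a separate batch for the actor. It starts from a uniform kernel approximation and obtains an approximation error with no conditioning factor. The algorithm itself never forms the population solution, which suggests a question.
\begin{center}
\emph{Can convergence be read off directly from the linear system that the agents solve?}
\end{center}

\paragraph{Our contribution} We show that it can. The spectral features supply an explicit weight vector $w^*$, which we substitute into the empirical LSTD equations. The residual is an average of independent vectors with small mean. Its fluctuation is proportional to $\|w^*\|$, for which no bound is assumed. However, the computed weights $\hat w$ are bounded and $\|w^*\|\le\|\hat w\|+\|\hat w-w^*\|$, so the unknown norm can be absorbed into the error being estimated. The same $w^*$ then handles the actor. Each round needs only two applications of a bound for the mean of bounded vectors, however many agents there are.

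The ingredients have clear precedents. The weights $w^*$ are those of \cite{ren}, with distant states frozen instead of averaged. Truncation and the cancellation of distant rewards against the score come from \cite{qu}. Evaluating the LSTD equations at the true weights belongs to the instrumental-variable view of \cite{bradtke}, which Amortila et al.\ \cite{amortila} use to get bounds in terms of the empirical matrix when the $Q$-function is exactly linear. A split of linear estimation into a deterministic step and a concentration step appears in \cite{pires}. The ascent inequality is standard for biased gradients \cite{ajalloeian}, and Lemmas~\ref{lem:apriori} and~\ref{lem:conc} are known. Our contribution is the shorter route through these ideas. The only results used without proof are the policy gradient theorem and McDiarmid's inequality.

\paragraph{Notations} We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and operator norms. A family of vectors $v=(v_i)_{i\in[n]}$ has the inner-product norm $\av{v}:=(\frac1n\sum_i\|v_i\|^2)^{1/2}$. State-action pairs are written $x=(s,a)$, and $x_I$ collects the coordinates of the agents in $I$. The ratio $\|\nu/\nu^o\|_\infty$ is the least $C\le\infty$ with $\nu\le C\nu^o$.

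\section{Problem Setup and Preliminaries}\label{sec:prelim}

\paragraph{Network MDP} The agents $i\in[n]$ are the vertices of an undirected graph, and $N_i^\kappa$ is the ball of radius $\kappa$ around $i$. Global states and actions range over products of local spaces. The transition density, with respect to Lebesgue or counting measure, and the policy factorize as
\[
P(s'\mid x)=\prod_{i}P_i(s_i'\mid x_{N_i^1}),\qquad
\pi^\theta(a\mid s)=\prod_i\pi_i^{\theta_i}(a_i\mid s_{N_i^{\kappa_\pi}}).
\]
Agent $i$ receives a bounded reward $r_i(x)=r_i(s_i,a_i)\ge0$. Fix $\gamma\in(0,1)$ and put
\[
r:=\frac1n\sum_ir_i,\qquad \bar r:=\max_i\sup_xr_i(x),\qquad B:=\frac{\bar r}{1-\gamma}.
\]
The local value functions of $\pi^\theta$ are $Q_i(x):=\E[\sum_{t\ge0}\gamma^tr_i(x(t))\mid x(0)=x]$ and $V_i(s):=\E_{a\sim\pi^\theta(\cdot\mid s)}Q_i(s,a)$. They take values in $[0,B]$. If $x'=(s',a')$ denotes the successor of $x$, then
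\begin{equation}\label{eq:bellman}
Q_i(x)=r_i(x)+\gamma\E[V_i(s')\mid x]=r_i(x)+\gamma\E[Q_i(x')\mid x].
\end{equation}
For a fixed initial state distribution, the objective and the discounted occupancy measure are
\[
J(\theta):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E\, r(x(t))\in[0,\bar r],\qquad
\nu_\theta:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(x(t)).
\]
Shifting the time index shows that, for $x\sim\nu_\theta$,
\begin{equation}\label{eq:shift}
\gamma\,\E f(x')\le\E f(x)\qquad\text{for every }f\ge0.
\end{equation}
Let $\psi_i(x):=\nabla_{\theta_i}\log\pi_i^{\theta_i}(a_i\mid s_{N_i^{\kappa_\pi}})$ and $\psi:=(\psi_i)_i$. As usual, the policy is taken to be regular enough to differentiate under the integral sign. Thus $\E[\psi_i\mid s,(a_j)_{j\ne i}]=0$, and the policy gradient theorem applies.

\begin{fact}[\cite{sutton}]\label{fact:pg}
$\nabla J(\theta)=\E_{x\sim\nu_\theta}\big[\frac1n\sum_{\ell=1}^nQ_\ell(x)\,\psi(x)\big]$.
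\end{fact}

\paragraph{Exponential decay property} We use both inequalities displayed in \cite[Definition 1]{ren}.\footnote{The second is presented there as a consequence of the first. For $\kappa_\pi>0$ the deduction changes $c$; see \cite[Lemma 2]{wang}. If only the first is assumed, both hold with $\max\{c,B\}\rho^{-\kappa_\pi}$ in place of $c$. For $\kappa\ge\kappa_\pi$, couple the actions so that they agree on $N_i^{\kappa-\kappa_\pi}$. For $\kappa<\kappa_\pi$, use $0\le V_i\le B$.}

\begin{definition}\label{def:decay}
Let $c>0$ and $0<\rho<1$. A policy has \emph{$(c,\rho)$-exponential decay} if, for all $i$ and $\kappa$,
\begin{align*}
|Q_i(x)-Q_i(\tilde x)|&\le c\rho^{\kappa+1}\quad\text{whenever }x_{N_i^\kappa}=\tilde x_{N_i^\kappa},\\
|V_i(s)-V_i(\tilde s)|&\le c\rho^{\kappa+1}\quad\text{whenever }s_{N_i^\kappa}=\tilde s_{N_i^\kappa}.
\end{align*}
\end{definition}

The following hypotheses of \cite{ren} are in force throughout.

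\begin{assumption}\label{ass}
Every $\pi^\theta$ has $(c,\rho)$-exponential decay, $\nabla J$ is $L'$-Lipschitz, and $\|\psi_i\|\le L_{i,\pi}$ for positive constants $L_{i,\pi}$. We put $L_\pi:=(\sum_iL_{i,\pi}^2)^{1/2}$.
\end{assumption}

\section{Spectral representations of local $Q_i$-value functions}\label{sec:spectral}

Fix a radius $\kappa$, and let $P_{i,\kappa}(y\mid x)$ be the density of $y=s'_{N_i^\kappa}$ given $x$. Agent $i$ has features $\hat\phi_i(x)\in\R^m$ that depend only on $x_{N_i^{\kappa+1}}$. They are required to factorize this density on average over a reference distribution $\nu^o$. That is, for some integrable $\R^m$-valued functions $\hat\mu_i$,
\begin{equation}\label{eq:features}
\E_{\nu^o}\,e_i\le\ep_P\quad\text{for all }i,\qquad\text{where}\quad
e_i(x):=\int\big|P_{i,\kappa}(y\mid x)-\hat\phi_i(x)^\top\hat\mu_i(y)\big|\,dy.
\end{equation}
The critic uses the augmented features $\varphi_i:=(r_i,\hat\phi_i)\in\R^{m+1}$. Let $L:=\max_i\sup_x\|\varphi_i(x)\|<\infty$, and note that $\bar r\le L$.

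\begin{lemma}[Reference weights]\label{lem:ref}
For each $\theta$ and $i$ there is $w_i^*\in\R^{m+1}$, with first coordinate $1$, such that $\Delta_i:=Q_i-\varphi_i^\top w_i^*$ satisfies $|\Delta_i(x)|\le\gamma c\rho^{\kappa+1}+\gamma B\,e_i(x)$ for all $x$.
\end{lemma}

\begin{proof}
Let $U(y)\in[0,B]$ be $V_i$ with the states outside $N_i^\kappa$ frozen at arbitrary values. Take $w_i^*:=(1,\gamma\int\hat\mu_i(y)U(y)\,dy)$. By \eqref{eq:bellman},
\[
\Delta_i(x)=\gamma\,\E\big[V_i(s')-U(s'_{N_i^\kappa})\mid x\big]
+\gamma\int\big(P_{i,\kappa}(y\mid x)-\hat\phi_i(x)^\top\hat\mu_i(y)\big)U(y)\,dy.
\]
Apply Definition~\ref{def:decay} to the first term and $|U|\le B$ to the second.
\end{proof}

These weights are determined by the policy and the features, so they are fixed before the samples of a round are drawn.

\section{Algorithm and analysis}\label{sec:algorithm}

The algorithm of \cite{ren} generates the features once. Round $k\in[K]$ then has three steps.
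\begin{enumerate}
\item \textbf{Sampling.} Draw $M_s$ independent transitions $(x,x')$ of the current policy, with $x\sim\nu_{\theta^{(k)}}$. Within a round, $\hE$ is the average over this batch and $\E$ is the expectation over one transition.
\item \textbf{Policy evaluation.} Each agent computes
\[
M_i:=\hE\big[\varphi_i(x)(\varphi_i(x)-\gamma\varphi_i(x'))^\top\big],\qquad
\hat w_i:=M_i^{-1}\,\hE[\varphi_i(x)r_i(x)],\qquad \hat Q_i:=\varphi_i^\top\hat w_i.
\]
\item \textbf{Policy gradient.} On the same batch, each agent computes
\[
\hat g_i:=\hE\Big[\frac1n\sum_{\ell\in N_i^{\kappa+\kappa_\pi}}\hat Q_\ell(x)\,\psi_i(x)\Big],\qquad
\theta_i^{(k+1)}:=\theta_i^{(k)}+\eta\,\hat g_i.
\]
\end{enumerate}
As in \cite{ren}, $D$ is the largest value of $\|M_i^{-1}\|$ over all agents and rounds. If some $M_i$ is singular, we set $\hat w_i=0$ and $D=\infty$, and the bounds are vacuous. Otherwise $\|M_i\|\le2L^2$ and $\bar r\le L$ give
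\begin{equation}\label{eq:basic}
2DL^2\ge1,\qquad \av{\hat w}\le DL^2.
\end{equation}
Given $\delta\in(0,1)$, the approximation error $\ep$ and the sampling error $\tau$ are defined by
\[
C:=\max_{k\in[K]}\Big\|\frac{\nu_{\theta^{(k)}}}{\nu^o}\Big\|_\infty,\qquad
\ep:=\gamma c\rho^{\kappa+1}+\gamma BC\ep_P,\qquad
\tau:=\frac{1+\sqrt{2\log(2K/\delta)}}{\sqrt{M_s}}.
\]
Under \eqref{eq:features}, Lemma~\ref{lem:ref} gives $\E|\Delta_i(x)|\le\ep$ for every agent in every round.

\subsection{Policy evaluation error}

The next lemma is the main step. Its proof is in Appendix~\ref{app:critic}.

\begin{lemma}[Policy evaluation error]\label{lem:critic}
Fix features satisfying \eqref{eq:features} and a round $k$. With probability at least $1-\delta/(2K)$, the following holds: if $4DL^2\tau\le1$, then
\[
\av{\hat w-w^*}\le4DL\,\ep+4D^2L^4\tau.
\]
\end{lemma}

An average over agents is enough because the actor averages the critics. This is why no union bound over agents is needed.

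\subsection{Policy optimization error and main convergence result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let the features satisfy \eqref{eq:features} with probability at least $1-\delta$. Put
\[
\ep_J:=L_\pi\big(c\rho^{\kappa+1}+8DL^2\ep+8D^2L^5\tau\big).
\]
For every $M_s\ge1$ and $\eta>0$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
\frac1K\sum_{k=1}^K\|\nabla J(\theta^{(k)})\|^2\le\frac{2\bar r}{\eta K}+L_\pi B\,\ep_J+\eta L'L_\pi^2\,\bar rB.
\end{equation}
On the same event, if $\eta L'\le1$ and $\ep_J\le L_\pi\bar r$, the left side is at most $2\bar r/(\eta K)+\ep_J^2$.
\end{theorem}

The proof is in Appendix~\ref{app:actor}. To recover \cite[Theorem 1]{ren}, take $\eta$ of order $K^{-1/2}$. That theorem bounds the same average, with probability $1-4\delta$, by
\[
O\Big(\frac{B}{\sqrt K}+L_\pi B\,\ep_J^\circ+\frac{L'}{\sqrt K}\big((\ep_J^\circ)^2+L_\pi^2B^2\big)\Big),\qquad
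\ep_J^\circ:=L_\pi\bigg(2c\rho^\kappa+2B\sqrt{\frac{\log((d_\theta+1)K/\delta)}{M_s}}+\ep_Q\bigg).
\]
Here $d_\theta$ is the dimension of $\theta_i$, and the critic error derived in \cite{ren} is
\begin{equation}\label{eq:epsQ}
\ep_Q=O\Big(DL^2c\rho^{\kappa+1}+DL^2\gamma BC\ep_P+\gamma B\hat C\ep_P+\Lambda\frac{D^2L^5}{\sqrt{M_s}}\Big),\qquad
\Lambda:=\log\frac{(m+1)Kn}{\delta},
\end{equation}
where $\hat C$ is the analogue of $C$ for the empirical distributions of the batches. Since $\Lambda\ge\log(2K/\delta)\ge\log2$, we have $\tau\le4\Lambda/\sqrt{M_s}$. Hence $\ep_J=O(\ep_J^\circ)$. As $\bar r\le B$, \eqref{eq:main} implies their bound term by term, with absolute constants. It also removes $\hat C$, which is infinite whenever $\nu^o$ has no atoms.

In three places the printed statement in \cite{ren} and its proof use different conventions. We have followed the proof each time.
\begin{enumerate}
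\item \emph{Sampling law.} The algorithm there names the stationary distribution, while the gradient analysis takes the samples to have law $\nu_\theta$. We use $\nu_\theta$, as does \cite{wang}. A stationary law also satisfies \eqref{eq:shift}, so our proof covers stationary laws $\nu_k$ as well. One defines $C$ from them and adds $\max_k\|\E_{\nu_k}[\frac1n\sum_\ell Q_\ell\psi]-\nabla J(\theta^{(k)})\|$ to $\ep_J$, at the point where Lemma~\ref{lem:actor} uses Fact~\ref{fact:pg}. Without an extra term the statement is false (Section~\ref{sec:ex1}).
\item \emph{Hidden factors.} The last line of the proof of \cite[Lemma 6]{ren} absorbs $1/\rho$ and $DL$ into $O(\cdot)$. The two coefficients $DL^2$ in \eqref{eq:epsQ} are therefore printed as $\rho DL^2$ and $L$. Under the same convention, \eqref{eq:main} gives the printed formula. That formula is false if the hidden constant must be independent of $D$ (Section~\ref{sec:ex2}).
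\item \emph{Normalization.} The gradient formula used in \cite{ren} is Fact~\ref{fact:pg}, which requires the factor $1-\gamma$ in $J$. For the unnormalized return $J/(1-\gamma)$, multiply our bounds by $(1-\gamma)^{-2}$.
\end{enumerate}

\section{Examples}\label{sec:examples}

These examples justify the first two conventions and play no part in the proof. Both have one agent, so $c$ may be taken arbitrarily small. Let $\gamma=1/2$, $\theta^{(1)}=0$, $\eta=K^{-1/2}$ and $\sigma(\theta):=1/(1+e^{-\theta})$. In both examples $L\le\sqrt3$, and we may take $\bar r=L_\pi=L'=1$.

\subsection{Stationary sampling}\label{sec:ex1}

The bias caused by undiscounted sampling is well known \cite{nota}. Let $s,a\in\{0,1\}$ and $r=a$. The chain starts at $0$, and the next state is always $1$. The policy plays $a=1$ with probability $\sigma(\theta)$ in state $0$ and with probability $1/2$ in state $1$. Then $J=\sigma(\theta)/2+1/4$. Stationary samples lie in state $1$, where the score vanishes. So the iterates never move, and the average squared gradient is $1/64$.

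The feature $\hat\phi=1$ factorizes the kernel exactly, so $\ep_P$ may be arbitrarily small. For uniform $\nu^o$ we have $C,\hat C\le4$. The mean of $M_1$ is the invertible matrix $\left(\begin{smallmatrix}3/8&1/4\\1/4&1/2\end{smallmatrix}\right)$. By Lemma~\ref{lem:conc} and a union bound, $D=O(1)$ with probability tending to one as $M_s=K\to\infty$. The printed bound thus becomes smaller than $1/64$.

\subsection{The conditioning factor}\label{sec:ex2}

Let $s\in\{0,1\}$ be initially uniform, and let $a\in\{0,1,2\}$, $r=s$ and $s'=\mathbf 1\{a=1\}$. Fix a small $\alpha>0$. In either state the policy plays $2$ with probability $\alpha^3$ and $1$ with probability $(1-\alpha^3)\sigma(\theta)$. Then $J=(1-\alpha^3)\sigma(\theta)/2+1/4$. Take
\[
(f(0),f(1),f(2)):=(0,\alpha^2,1),\qquad \hat\phi:=(1,f(a)),\qquad \hat\mu(s'):=\big(1-s',\,(2s'-1)/\alpha^2\big).
\]
The error $e_1$ equals $2/\alpha^2$ at $a=2$ and vanishes elsewhere. With $\nu^o=\nu_0$, we get $\ep_P=2\alpha$ and $C\le8$.

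Write the critic as $w_1s+w_2+w_3f(a)$. Under $\nu_\theta$, the variables $s,a,a'$ are independent. The infinite-batch LSTD equations say that the temporal difference has mean zero and is uncorrelated with $s$ and $f(a)$. They have a unique solution, with
\[
w_1=1,\qquad w_3=\frac{\operatorname{Cov}(f(a),s')}{2\operatorname{Var}f(a)}=O(1/\alpha),
\]
because $|\operatorname{Cov}(f(a),s')|\le\E f\le2\alpha^2$ and $\operatorname{Var}f(a)\ge\alpha^3-4\alpha^4$. The corresponding update direction is $w_3\alpha^2(1-\alpha^3)\sigma'(\theta)=O(\alpha)$, uniformly in $\theta$.

Now fix a large $K$, set $\alpha=1/K$, and let $M_s\to\infty$. By the law of large numbers and induction on $k$, the iterates converge in probability to the infinite-batch iterates, while $D$ has a finite limit and $\hat C$ has a limit of at most $8$. The limiting iterates stay within $O(K^{-1/2})$ of $0$, so their average squared gradient is $1/64+O(K^{-1/2})$. With a constant independent of $D$, the printed bound would tend to $O(K^{-1/2}+c)$, a contradiction.

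\section{Conclusion}

The convergence theorem of \cite{ren} follows from inserting the spectral weights into the empirical LSTD equations and absorbing their norm. The argument inverts only the matrices that the algorithm inverts, and it lets the actor and the critic share a batch.

\section{Appendix}

When treating a round, we condition on the features and the earlier rounds, so that $\theta$ and $w^*$ are fixed. Write
\[
W:=\av{w^*},\qquad u:=\av{\hat w-w^*}.
\]
By \eqref{eq:basic} and the triangle inequality,
\begin{equation}\label{eq:W}
W\le DL^2+u.
\end{equation}
The two concentration events below involve neither $D$ nor $C$. All other steps are pathwise, so the randomness of $D$ and $C$ causes no difficulty.

\subsection{Policy evaluation analysis}\label{app:critic}

\begin{proof}[Proof of Lemma~\ref{lem:critic}]
Consider the temporal difference of the reference weights, and its product with the features:
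\[
\zeta_i:=r_i(x)+\gamma\varphi_i(x')^\top w_i^*-\varphi_i(x)^\top w_i^*,\qquad Z_i:=\varphi_i(x)\,\zeta_i.
\]
The definition of $\hat w_i$ gives $M_i(\hat w_i-w_i^*)=\hE Z_i$. Hence $u\le D\av{\hE Z}$.

By \eqref{eq:bellman}, $\E[\zeta_i\mid x]=\Delta_i(x)-\gamma\E[\Delta_i(x')\mid x]$. So \eqref{eq:shift} gives
\[
\|\E Z_i\|\le L\big(\E|\Delta_i(x)|+\gamma\E|\Delta_i(x')|\big)\le2L\ep.
\]
The first coordinate of $w_i^*$ is $1$, so the reward cancels the first term of $\varphi_i(x)^\top w_i^*$. Thus $|\zeta_i|\le2L\|w_i^*\|$ and $\av{Z}\le2L^2W$. By Lemma~\ref{lem:conc}, $\av{\hE Z-\E Z}\le2L^2W\tau$ with probability at least $1-\delta/(2K)$. On this event, \eqref{eq:W} yields
\[
u\le2DL\ep+2DL^2\tau\,(DL^2+u).
\]
If $4DL^2\tau\le1$, the coefficient of $u$ on the right is at most $1/2$. Rearranging proves the claim.
\end{proof}

\subsection{Policy gradient analysis}\label{app:actor}

\begin{lemma}[Gradient error]\label{lem:actor}
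Fix features satisfying \eqref{eq:features} and a round $k$. With probability at least $1-\delta/K$, the following holds: if $4DL^2\tau\le1$, then $\|\hat g-\nabla J(\theta^{(k)})\|\le\ep_J$.
\end{lemma}

\begin{proof}
For functions $f=(f_\ell)_{\ell\in[n]}$, let $\Gamma f$ be the vector with blocks $\frac1n\sum_{\ell\in N_i^{\kappa+\kappa_\pi}}f_\ell\,\psi_i$. Pointwise, $\|\Gamma f\|\le L_\pi\cdot\frac1n\sum_\ell|f_\ell|$, and this is at most $L_\pi L\av{v}$ when $f_\ell=\varphi_\ell^\top v_\ell$. With $Q_\ell^*:=\varphi_\ell^\top w_\ell^*=Q_\ell-\Delta_\ell$, we have
\[
\hat g-\nabla J=\hE\,\Gamma(\hat Q-Q^*)+(\hE-\E)\,\Gamma Q^*-\E\,\Gamma\Delta+(\E\,\Gamma Q-\nabla J).
\]
The first term has norm at most $L_\pi Lu$, and the third at most $L_\pi\ep$. By Lemma~\ref{lem:conc}, the second has norm at most $L_\pi LW\tau$ with probability at least $1-\delta/(2K)$.

By Fact~\ref{fact:pg}, block $i$ of the fourth term is $-\frac1n\sum_{\ell\notin N_i^{\kappa+\kappa_\pi}}\E[Q_\ell\psi_i]$. For such $\ell$ we have $i\notin N_\ell^\kappa$, so freezing $a_i$ changes $Q_\ell$ by at most $c\rho^{\kappa+1}$. The frozen function does not depend on $a_i$, so its product with $\psi_i$ has mean zero. The block therefore has norm at most $L_{i,\pi}c\rho^{\kappa+1}$, and the fourth term at most $L_\pi c\rho^{\kappa+1}$.

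Suppose that $4DL^2\tau\le1$. Then $\tau\le1/2$ by \eqref{eq:basic}. Using first \eqref{eq:W}, and then Lemma~\ref{lem:critic} and $1\le2DL^2$, we get
\[
Lu+LW\tau+\ep\le\tfrac32Lu+(DL^3\tau+\ep)\le8DL^2\ep+8D^2L^5\tau.
\]
The two failure probabilities add up to $\delta/K$.
\end{proof}

When the step size or the error is large, \eqref{eq:main} follows from a known bound on the gradient itself (cf.\ \cite{yuan}).

\begin{lemma}\label{lem:apriori}
For every $\theta$, $\|\nabla J(\theta)\|^2\le L_\pi^2\,\bar rB$.
\end{lemma}

\begin{proof}
Let $S_t:=\sum_{j=0}^t\psi(x(j))$. The scores are martingale differences, so $\E\|S_t\|^2\le(t+1)L_\pi^2$. Expanding $\nu_\theta$ and $Q_\ell$ in Fact~\ref{fact:pg} gives $\nabla J=(1-\gamma)\sum_t\gamma^t\E[r(x(t))S_t]$. By Jensen's inequality, $\|\nabla J\|^2\le\bar r^2L_\pi^2(1-\gamma)\sum_t\gamma^t(t+1)=L_\pi^2\bar rB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
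With probability at least $1-2\delta$, condition \eqref{eq:features} holds and the implication in Lemma~\ref{lem:actor} holds in every round. Work on this event. If $\eta L'>1$ or $\ep_J>L_\pi\bar r$, then \eqref{eq:main} follows from Lemma~\ref{lem:apriori}.

Otherwise $8D^2L^5\tau\le\bar r\le L$, which together with $2DL^2\ge1$ gives $4DL^2\tau\le1$. So the gradient error is at most $\ep_J$ in every round. By smoothness and $\eta L'\le1$,
\[
J(\theta+\eta\hat g)-J(\theta)\ge\eta\langle\nabla J,\hat g\rangle-\frac\eta2\|\hat g\|^2
=\frac\eta2\big(\|\nabla J\|^2-\|\hat g-\nabla J\|^2\big).
\]
Summing over the rounds and using $0\le J\le\bar r$, we obtain
\[
\frac1K\sum_{k=1}^K\|\nabla J(\theta^{(k)})\|^2\le\frac{2\bar r}{\eta K}+\ep_J^2.
\]
This is the second claim. It implies \eqref{eq:main} because $\ep_J\le L_\pi\bar r\le L_\pi B$.
\end{proof}

\subsection{Concentration inequality}

The following bound is standard; see, for example, \cite{rahimi}.

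\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_N$ be i.i.d.\ vectors in a finite-dimensional inner-product space, with $\|Y_j\|\le R$, and let $p\in(0,1)$. With probability at least $1-p$,
\[
F:=\Big\|\frac1N\sum_jY_j-\E Y_1\Big\|\le R\,\frac{1+\sqrt{2\log(1/p)}}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
McDiarmid's inequality \cite{mcdiarmid} states that $\Pr(F>\E F+t)\le\exp(-2t^2/(Nb^2))$ for any function $F$ of $N$ independent variables that changes by at most $b$ when one variable is changed. Here $b=2R/N$, and $\E F\le(\E F^2)^{1/2}\le R/\sqrt N$ by independence. Take $t=R\sqrt{2\log(1/p)/N}$.
\end{proof}

\end{document}
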